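# The Optimal Polynomial Factor in Deviation Bounds for Empirical Distribution Functions of Negatively Associated Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d$, and let $F_n$ and $F$ be the empirical and the average distribution function of $n$ negatively associated random vectors in $R^d$. A bound

$$P\{\sup_x|F_n(x)-F(x)|\ge\epsilon\}\le Cn^{\gamma}e^{-2n\epsilon^2}$$

holds for all such samples, all $n$ and all $\epsilon>0$ if and only if $\gamma\ge\max\{d/2,(3d-2)/4\}$. More generally, the largest possible value of the left side is found within a factor $n^{o(1)}$ when $n^{-1/2}\le\epsilon=o(1)$. For this class of samples, the power $(n\epsilon)^d$ in Devroye's correction of an inequality of Singh cannot be lowered, and the almost sure rate $(\log n/n)^{1/2}$ cannot be improved.

*Key words and phrases:* empirical distribution function, negative association, probability inequality, lower bound.

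## 1. Introduction

For random vectors $X_1,\dots,X_n$ in $R^d$, write $F_n(x)=n^{-1}\sum_i 1\{X_i\le x\}$, $F(x)=n^{-1}\sum_iP\{X_i\le x\}$, and

$$D_n=\sup_x|F_n(x)-F(x)|. \tag{1.1}$$

When the vectors are independent, Devroye [4] gives the bound

$$P\{D_n\ge\epsilon\}\le 2e^2(2n)^de^{-2n\epsilon^2},\qquad n\epsilon^2\ge d^2. \tag{1.2}$$

By repairing an argument of Singh [13], he also obtains

$$P\{D_n\ge\epsilon\}\le 2e^2\big((1+2nd\epsilon)^d-1\big)e^{-2n\epsilon^2},\qquad n\epsilon^2\ge1. \tag{1.3}$$

Either bound yields $D_n=O((\log n/n)^{1/2})$ almost surely.

Smaller factors are available if independence is used more fully. For independent identically distributed samples, a constant suffices when $d=1$ [5], the best one being 2 [10], and a power of $n\epsilon^2$ suffices in every dimension [1, 14]. Bretagnolle [3] obtains a constant for $d=1$ without identical distributions.

A bound of the type (1.3), however, needs only Hoeffding's inequality at the points of a fixed grid. It therefore holds for *negatively associated* (NA) vectors. Following Joag-Dev and Proschan [9], this means that

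$$\operatorname{Cov}\big(f(X_i,\,i\in A),\ g(X_i,\,i\in B)\big)\le0$$

whenever $A$ and $B$ are disjoint and $f,g$ are bounded and increasing (in the weak sense) in every coordinate. Nothing is assumed about the dependence within one vector.

Wnuk, Gnewuch and Hebbinghaus [15, Theorem 3.1] use a grid to prove the rate $(\log n/n)^{1/2}$ for uniformly distributed points under a weaker negative dependence condition on orthants. The logarithm disappears if that condition is imposed on differences of orthants too [6]. We know of no published result deciding whether the polynomial factor, or the logarithm, is needed for NA samples. We show that both are, and we find their size.

Fix $d$, and let $\Pi_n(\epsilon)$ be the supremum of $P\{D_n\ge\epsilon\}$ over all NA samples of size $n$ in $R^d$. Put

$$k(p,t)=(p+t)\log\frac{p+t}{p}+(1-p-t)\log\frac{1-p-t}{1-p},\qquad I(t)=\inf_{0<p\le1-t}k(p,t).$$

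Then

$$I(t)\ge 2t^2+\tfrac49t^4,\qquad I(t)=2t^2+O(t^4)\quad(t\to0). \tag{1.4}$$

The quantity that governs $\Pi_n(\epsilon)$ is

$$H_n(\epsilon)=\frac{(n\epsilon)^d}{n\epsilon^2}\,e^{-nI(\epsilon)}. \tag{1.5}$$

A refinement of the grid argument gives

$$\Pi_n(\epsilon)\le C(d)H_n(\epsilon),\qquad n^{-1/2}\le\epsilon\le1/8. \tag{1.6}$$

Our main result is a matching lower bound. *For every $\delta>0$ there are $\epsilon_0>0$ and $n_0$, depending only on $\delta$ and $d$, such that*

$$\Pi_n(\epsilon)\ge n^{-\delta}\min\{1,H_n(\epsilon)\},\qquad n\ge n_0,\quad n^{-1/2}\le\epsilon\le\epsilon_0. \tag{1.7}$$

*The samples that prove (1.7) can be taken exchangeable, with every coordinate uniform on $[0,1]$.*

Taking $\epsilon=n^{-1/2}\log n$ shows that, for NA samples, the factor in (1.3) cannot be replaced by $C(n\epsilon)^\gamma$ with $\gamma<d$. Thus the $d$th power introduced by Devroye's correction is unavoidable in any proof that applies to this class. The power of $n$ in (1.2) can be lowered, by an exact amount:

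$$\sup_{n\ge1,\ \epsilon>0}n^{-\gamma}e^{2n\epsilon^2}\Pi_n(\epsilon)<\infty\quad\text{if and only if}\quad\gamma\ge\max\Big\{\frac d2,\frac{3d-2}{4}\Big\}. \tag{1.8}$$

Finally, *every infinite NA sequence in $R^d$ satisfies*

$$\limsup_{n\to\infty}\,(n/\log n)^{1/2}D_n\le\tfrac12\sqrt d\quad\text{almost surely}, \tag{1.9}$$

*and equality holds almost surely for some NA sequence with uniform coordinates.* This sequence need not be stationary, nor identically distributed when $d>1$.

In our example, most observations lie at a lowest or a highest point, and the numbers at these two points are made to fluctuate less than under independence. This creates negative covariance between monotone functions of disjoint groups. We use up nearly all of that covariance by adding many small random oscillations to the distribution of the remaining observations. An orthant can select the largest oscillation in each coordinate. The main work is to verify negative association.

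## 2. Proofs

We write $\lambda=\epsilon\sqrt n$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and on the parameter $\eta$ introduced below.

With $w(x)=1/(x(1-x))$, we have

$$k(p,t)=\int_0^t(t-u)\,w(p+u)\,du. \tag{2.1}$$

The inequality $w(x)\ge4+16(x-\frac12)^2$ and the choice $p=\frac12$ give the two parts of (1.4). For $t\le1/8$, the function $k(\cdot,t)$ has its minimum at some $p_t\in[\frac12-t,\frac12]$, and $w''\ge32$ gives

$$k(p,t)\ge I(t)+8t^2(p-p_t)^2. \tag{2.2}$$

If also $\frac14\le p\le\frac34$, then

$$k(p,t)\le I(t)+Ct^2(p-p_t)^2,\qquad 4t\le\partial k/\partial t\le Ct. \tag{2.3}$$

We shall use the usual randomized probability transform. Let $F^j$ be the $j$th marginal of $F$, and replace $X_{ij}$ by

$$(1-\theta_{ij})F^j(X_{ij}-)+\theta_{ij}F^j(X_{ij}), \tag{2.4}$$

where the $\theta_{ij}$ are new independent uniform variables. Since (2.4) is increasing in $X_{ij}$, integrating out the $\theta_{ij}$ shows that NA is preserved. So is exchangeability. The new average distribution has uniform marginals. Almost surely, $X_{ij}\le x$ exactly when (2.4) is at most $F^j(x)$. As rational points suffice in (1.1), the transform does not decrease $D_n$.

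*Proof of (1.6).* We may assume that $\lambda^2\ge2d$, since otherwise $H_n(\epsilon)\ge c$. We may also assume that the average law $\mu$ has uniform marginals. Put $M=\lceil n\epsilon\rceil$ and $t=\epsilon-d/M\ge\epsilon/2$.

For integers $M\ge i_1\ge\dots\ge i_d\ge0$, choose successively $x_1,\dots,x_d$, with $x_j$ depending only on $i_1,\dots,i_j$, so that

$$\mu\{u:u_1\le x_1,\dots,u_j\le x_j\}=i_j/M.$$

Call the resulting sets $\{u\le x\}$ grid orthants. At most $(M+1)^{d-1}$ of them have any given measure. Given any orthant, impose its constraints one at a time, each time rounding the measure up to a multiple of $1/M$. This yields a grid orthant that contains it up to a null set, with excess measure at most $d/M$. Rounding down yields an inner approximation. Hence, almost surely, $D_n\ge\epsilon$ forces a deviation of at least $t$ on some grid orthant.

Let $\nu$ count the observations in an orthant of measure $p$. It is a sum of NA indicators. The expectation of a convex function of $\nu$ does not decrease when the indicators are made independent [12, Theorem 1], nor when their means are then all replaced by $p$ [7, Theorem 3]. In particular,

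$$P\{\nu\ge n(p+t)\}\le e^{-nk(p,t)}. \tag{2.5}$$

For $\frac14\le p\le\frac34$ we gain a factor by using a truncated linear function, a device familiar from Bentkus [2]. Let $\alpha=\partial k/\partial t$ and $u_i=i-n(p+t)$. The binomial $(n,p)$ probability of $i$ is $e^{-nk(p,t)-\alpha u_i}$ times the binomial $(n,p+t)$ probability of $i$, and the latter is at most $Cn^{-1/2}$. Thus

$$P\{\nu\ge n(p+t)\}\le Cn^{-1/2}e^{-nk(p,t)}\sum_i(1+\alpha u_i)_+e^{-\alpha u_i}\le C\lambda^{-1}e^{-nk(p,t)}. \tag{2.6}$$

Sum over the multiples $p$ of $1/M$, using (2.6) in $[\frac14,\frac34]$ and (2.5) elsewhere. By (2.2), the sum is at most

$$C\big(\lambda^{-1}(1+M/\lambda)+Me^{-nt^2/8}\big)e^{-nI(t)}\le CM\lambda^{-2}e^{-nI(t)}.$$

Deviations in the other direction are handled through $n-\nu$. By (2.3), $nI(\epsilon)\le nk(p_t,\epsilon)\le nI(t)+C$. Multiplying by $(M+1)^{d-1}$ gives (1.6). Q.E.D.

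*The example.* Fix $0<\eta<1/10$, and let $\eta n\le v\le n^2$. All statements about the example are for large $n$, uniformly in $v$. Put

$$\beta=e^{-3/\eta^2},\qquad L=\lceil\eta n\rceil,\qquad N=n+2L,\qquad V=N+v,$$

$$m=\Big\lfloor\frac{\sqrt V}{\log n}\Big\rfloor,\qquad R=\sqrt{(1-\eta)\log V},\qquad q=\frac{1-2\eta}{\beta\sqrt{dV}}.$$

Note that $cV\le v\le V$. Let $e_1,\dots,e_d$ be the unit vectors. For $z\in[-R,R]^{dm}$, define

$$Q_z\{(2l-1)e_j\}=\frac1{2dm}+qz_{jl},\qquad Q_z\{2l\,e_j\}=\frac1{2dm}-qz_{jl}\qquad(1\le j\le d,\ 1\le l\le m).$$

This is a probability measure because $qRm\to0$. Its support lies between $0$ and $\bar x=(2m+1,\dots,2m+1)$.

Under a reference probability $P^0$, let the following three objects be independent:

- a sequence $\xi_1,\xi_2,\dots$ of independent fair signs;
- a set $T\subset\{1,\dots,n\}$ containing each index independently with probability $\beta$;
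- a collection $(G,W_1,\dots,W_n)$, where $G$ is standard normal in $R^{dm}$ and, given $G$, the $W_i$ are independent with law $Q_Z$, where $Z_{jl}=\max(-R,\min(R,G_{jl}))$.

Give the $r$th smallest element $i$ of $T$ the partner $i^*=n+r$. Put $\sigma_i=\xi_i+\xi_{i^*}$ for $i\in T$, and $\sigma_i=\xi_i$ otherwise. Define

$$X_i'=\begin{cases}0,&\sigma_i<0,\\ W_i,&\sigma_i=0,\\ \bar x,&\sigma_i>0.\end{cases}$$

Let $S=\xi_1+\dots+\xi_N$, and let $P$ have density proportional to $1\{|T|\le L\}e^{-S^2/(2v)}$ with respect to $P^0$. We have

$$\rho:=P^0\{|T|>L\}\le2^n\beta^{\eta n}=2^ne^{-3n/\eta}.$$

Jensen's inequality gives $E^0e^{-S^2/(2v)}\ge e^{-N/(2v)}\ge c$, so

$$1\{|T|\le L\}\,e^{-S^2/(2v)}\le dP/dP^0\le C. \tag{2.7}$$

Finally, obtain $X_1,\dots,X_n$ from $X_1',\dots,X_n'$ by replacing one term, chosen independently and uniformly, with $\bar x$. Under $P$ this sample is exchangeable.

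*Proof that the example is NA.* Let $A,B$ partition $\{1,\dots,n\}$, and let $f,g$ be increasing with values in $[0,1]$. In the first four steps we show that

$$\operatorname{Cov}(f(X'_A),g(X'_B))\le3\rho. \tag{2.8}$$

The last step uses the final replacement to remove the error.

*Step 1: separating the two groups.* Modify the model by conditioning on $|T\cap A|\le L$ and $|T\cap B|\le L$, in place of $|T|\le L$. Take the partners for $A$ from $n+1,\dots,n+L$, and those for $B$ from $n+L+1,\dots,N$. The first $N$ signs are exchangeable, so conditioning the modified model on $|T|\le L$ recovers the original law of $X'$. The two laws therefore differ by at most $\rho$ in total variation. It suffices to show that the covariance in the modified model is nonpositive.

Let $S_A$ be the sum of the $a=|A|+L$ signs allotted to $A$, and define $S_B$ and $b$ likewise. We use the identity

$$e^{-(S_A+S_B)^2/(2v)}=\text{const}\cdot\int e^{-(S_A-y)^2/v}\,e^{-(S_B+y)^2/v}\,dy,$$

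a variant of the Hubbard–Stratonovich transformation. It provides a variable $Y$, independent of $(G,T)$, such that given $Y=y$ the two groups of signs are independent, with weights $e^{-(S_A-y)^2/v}$ and $e^{-(S_B+y)^2/v}$.

The density $h$ of $Y$ is even and proportional to $h_ah_b$. Here $h_a$ is the density of a sum of $a$ independent fair signs and an independent centered normal variable of variance $v/2$.

Given $(Y,Z)$, the vectors $X'_A$ and $X'_B$ are independent. Writing $\bar f(y,z)$ and $\bar g(y,z)$ for the conditional means of $f$ and $g$, we must prove

$$\operatorname{Cov}\big(\bar f(Y,Z),\,1-\bar g(Y,Z)\big)\ge0. \tag{2.9}$$

Put $a'=a+v/2$, $b'=b+v/2$ and $s^2=a'b'/V$. Then $a'+b'=V$.

*Step 2: a gradient bound.* We claim that, for each $j$,

$$\sum_{l=1}^m\Big|\frac{\partial\bar f}{\partial z_{jl}}\Big|\le(1-\eta)\frac{a'}{\sqrt{dV}}\,\frac{\partial\bar f}{\partial y}. \tag{2.10}$$

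By symmetry, the same then holds for $1-\bar g$, with $b'$ in place of $a'$.

Fix $y$ and $z$. In this step, expectations and covariances refer to the signs of $A$ given $Y=y$. Let $\pi(U)$ be the probability that $T\cap A=U$. Let $f_U$ be the mean of $f$ given this event, the signs, and $Z=z$. It is increasing in the signs.

Given their sum, exchangeable signs are uniformly distributed, and these uniform laws increase stochastically with the sum. Hence $c_U=\operatorname{Cov}(f_U,S_A)\ge0$. Differentiation gives

$$\frac{\partial\bar f}{\partial y}=\frac2v\sum_U\pi(U)c_U. \tag{2.11}$$

Suppose that $|U|<L$, and choose $r\in\{n+1,\dots,n+L\}$ that is not a partner of an element of $U$. Then $f_U$ does not depend on $\xi_r$. For any other sign $\xi_i$ of the group, interchanging $\xi_i$ and $\xi_r$ gives

$$\delta_{U,i}:=E\big[1\{\xi_i\ne\xi_r\}\big(f_U|_{\xi_i=1}-f_U|_{\xi_i=-1}\big)\big]=E[f_U(\xi_i-\xi_r)].$$

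These numbers are nonnegative. Their sum is $c_U+ac_U'$, where $c_U'=-\operatorname{Cov}(f_U,\xi_r)$.

Put $S'=S_A-\xi_r$. Given the other signs, $-\xi_r$ has mean $\tanh(2(S'-y)/v)$. Both $E(f_U\mid S')$ and $2S'/v-\tanh(2(S'-y)/v)$ increase with $S'$, so their covariance is nonnegative. This says that

$$c_U'\le\frac2v\operatorname{Cov}(f_U,S')=\frac2v(c_U+c_U').$$

Consequently,

$$\sum_i\delta_{U,i}\le\Big(1+\frac{2a}{v-2}\Big)c_U. \tag{2.12}$$

Now let $i\in A\setminus U$. In computing $Ef_{U\cup\{i\}}$, exchangeability allows us to keep the partners of $U$ and give $i$ the partner $r$. Differentiating with respect to $z_{jl}$ the factor $Q_z$ that governs $W_i$ produces the term

$$qE\big[1\{\xi_i\ne\xi_r\}\big(\phi((2l-1)e_j)-\phi(2l\,e_j)\big)\big].$$

Here $\phi(u)$ is the mean of $f$, given the signs, when $X'_i$ is set equal to $u$. The function $\phi$ is increasing, and $\phi(\bar x)-\phi(0)=f_U|_{\xi_i=1}-f_U|_{\xi_i=-1}$. So the absolute values of these terms, summed over $l$, total at most $q\delta_{U,i}$.

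Since $\pi(U\cup\{i\})=\pi(U)\beta/(1-\beta)$, the product rule, (2.11) and (2.12) yield

$$\sum_l\Big|\frac{\partial\bar f}{\partial z_{jl}}\Big|\le\frac{q\beta}{1-\beta}\cdot\frac{v}{v-2}\cdot a'\,\frac{\partial\bar f}{\partial y}.$$

This implies (2.10) for large $n$, because $\beta<\eta/2$.

*Step 3: the law of $Y$.* Uniformly for $|y|\le\sqrt V\log n$, the density $h_a(y)$ is asymptotic to the centered normal density of variance $a'$. To see this, apply the de Moivre–Laplace local approximation to the values $r$ of the sum of signs with $|r|\le n^{3/5}$. In this range, both normal factors in the convolution change by a factor $1+o(1)$ when $r$ moves by at most 1. The sum may therefore be replaced by an integral. The other values of $r$ contribute $O(V^{-1/2}e^{-cn^{1/5}})$, whereas the main term is at least $cV^{-1/2}e^{-C\log^2n}$.

The same holds for $h_b$, so $\int h_ah_b\ge cV^{-1/2}$. Since $h_b\le CV^{-1/2}$ everywhere, we get $h\le Ch_a$ and

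$$Ee^{uY}\le Ce^{u^2V/2}\qquad\text{for all real }u. \tag{2.13}$$

In particular, $P\{|Y|>\sqrt V\log n\}\le Ce^{-(\log n)^2/2}$.

Let $\omega=2R\sqrt{dV}$, which is of order $(V\log n)^{1/2}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For every fixed $K$, the preceding estimates give

$$h(y)\sim\varphi(y/s)/s,\qquad P\{Y>|y|\}\sim1-\Phi(|y|/s),$$

uniformly for $|y|\le(K+2)\omega$. Put $\psi(y)=\Phi^{-1}(P\{Y\le y\})$, so that $\psi(Y)$ is standard normal. On $[0,\frac12]$, the function $\varphi\circ\Phi^{-1}$ is increasing and concave and vanishes at 0, so it preserves asymptotic equivalence. Hence

$$\psi'(y)=\frac{h(y)}{\varphi(\psi(y))}=\frac{1+o(1)}{s},\qquad|y|\le(K+2)\omega. \tag{2.14}$$

We also need the following estimate, for a sufficiently large constant $K$:

$$P\{Y>y+2\omega\}\ge P\{Y>y\}^2,\qquad y\ge K\omega. \tag{2.15}$$

The function $h_a(u)e^{u^2/v}$ is a positive combination of hyperbolic cosines, and the same is true with $b$ in place of $a$. Thus $h(u)e^{2u^2/v}$ increases for $u\ge0$, which gives $h(u+2\omega)\ge h(u)e^{-16\omega u/v}$ for $u\ge\omega$. By the Cauchy–Schwarz inequality,

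$$P\{Y>y\}^2\le P\{Y>y+2\omega\}\,E[e^{16\omega Y/v};\,Y>y].$$

By (2.13), the last factor is at most

$$e^{-\omega y/V}Ee^{(16/v+1/V)\omega Y}\le Ce^{(C-K)\omega^2/V}.$$

This is at most 1 when $K$ is large, which proves (2.15).

*Step 4: level sets.* Integrating (2.10) along segments shows that each set $\{\bar f>u\}$ is empty, is the whole space, or has the form $\{y>\tau_1(z)\}$, where

$$|\tau_1(z)-\tau_1(z')|\le(1-\eta)\frac{a'}{\sqrt{dV}}\sum_j\max_l|z_{jl}-z'_{jl}|.$$

Similarly, each nontrivial level set of $1-\bar g$ has the form $\{y>\tau_2(z)\}$, with $b'$ in place of $a'$. The range of each $\tau_i$ is an interval of length at most $\omega$. The product of their Euclidean Lipschitz constants is at most $(1-\eta)^2s^2$. To prove (2.9), it suffices to show that the events $\{Y>\tau_1(Z)\}$ and $\{Y>\tau_2(Z)\}$ are nonnegatively correlated, and then to integrate over the levels.

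If the two ranges are disjoint, the events are nested and the claim is clear. Otherwise both ranges lie in one interval $[y,y+2\omega]$. If $y\ge K\omega$, the claim follows from (2.15). If $y+2\omega\le-K\omega$, apply the same argument to the complements.

In the remaining case, (2.14) applies on both ranges. Regard $\psi(\tau_i(Z))$ as a function $t_i(G)$. For large $n$, the product of the Lipschitz constants of $t_1$ and $t_2$ is at most 1.

We now use Gaussian interpolation, as in Pitt [11]. For Lipschitz functions $u_1,u_2$ of a standard normal vector $\Gamma$,

$$\operatorname{Cov}(u_1(\Gamma),u_2(\Gamma))=\int_0^1E\big\langle\nabla u_1(\Gamma),\nabla u_2(r\Gamma+\sqrt{1-r^2}\,\Gamma')\big\rangle\,dr,$$

where $\Gamma'$ is an independent copy of $\Gamma$ (see [8]). Take $\Gamma=(\psi(Y),G)$ and $u_i=\chi(\psi(Y)-t_i(G))$, with $\chi$ smooth, increasing and Lipschitz. The scalar product equals a product of two values of $\chi'$ times $1+\langle\nabla t_1,\nabla t_2\rangle$. It is nonnegative, wherever the two gradients are evaluated. Letting $\chi$ tend boundedly to the indicator of $(0,\infty)$ proves the claim. This establishes (2.9) and (2.8).

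*Step 5: removing the error.* It is enough to verify NA when $f$ and $g$ are nonconstant indicators of increasing subsets of the finite sample space. The conditional means of $f(X_A)$ and $g(X_B)$ given $X'$ are increasing functions of $X'_A$ and $X'_B$, respectively. By (2.8), their covariance is at most $3\rho$.

Given $X'$, the increments $f(X_A)-f(X'_A)$ and $g(X_B)-g(X'_B)$ are nonnegative and have product zero. The conditional covariance of $f$ and $g$ is thus minus the product of the conditional means of these increments. In particular, it is never positive.

Since $f(0,\dots,0)=0$ and $f(\bar x,\dots,\bar x)=1$, there is a point of $\{0,\bar x\}^A$ at which a single replacement raises $f$. There is such a point for $g$ too. When $X'$ equals the combined point, the conditional covariance is at most $-n^{-2}$. By (2.7), this point has probability at least

$$(1-\beta)^n2^{-n}e^{-N^2/(2v)}\ge4^{-n}e^{-2n/\eta}.$$

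Therefore

$$\operatorname{Cov}(f(X_A),g(X_B))\le3\cdot2^ne^{-3n/\eta}-n^{-2}4^{-n}e^{-2n/\eta}<0.\qquad\text{Q.E.D.}$$

*Proof of (1.7).* In the example, let $l_j$ maximize $G_{jl}$ over $l$, and set $x=(2l_1-1,\dots,2l_d-1)$. The $l_j$ are independent and uniform on $\{1,\dots,m\}$, and they are independent of the maximal values. Since $m(1-\Phi(R))\to\infty$, the event

$$\mathcal E=\{Z_{jl_j}=R\text{ for every }j\}$$

has probability tending to one. Put

$$p_0=\frac12-\frac\beta4+\frac\beta2\sum_{j=1}^d\frac{2l_j-1}{2dm},\qquad\Delta=\frac{\beta qdR}2=\frac{1-2\eta}2\Big(\frac{(1-\eta)d\log V}V\Big)^{1/2}.$$

Let $\nu=\#\{i:X_i'\le x\}$. Under $P^0$, given $G$ and on $\mathcal E$, the count $\nu$ is binomial $(n,p)$ with $p=p_0+\Delta$.

Under $P$ we have $ES^2\le CN$ by (2.7), so $E\xi_1\xi_2=O(1/n)$. Consequently $P\{\sigma_1=0\}=\beta/2+O(1/n)$. Symmetry of the signs and $EQ_Z=Q_0$ now give $F(x)=p_0+O(1/n)$. Hence, for a constant $C_1$,

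$$D_n\ge\nu/n-p_0-C_1/n. \tag{2.16}$$

Let $\epsilon_0=\beta/8$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. Define

$$\Lambda=d\log(n\epsilon),\qquad\kappa=\Lambda/(2\lambda^2).$$

Suppose first that $\kappa\le1-\eta$, so that $\lambda\to\infty$. Choose $v=n(1-\kappa)/\kappa$, which lies in $[\eta n,n^2]$. Then $n/\kappa\le V\le(1+3\eta)n/\kappa$ and $d\log V\sim2\Lambda$, uniformly in $\epsilon$. For large $n$ it follows that

$$(1-4\eta)\kappa\epsilon\le\Delta\le\kappa\epsilon. \tag{2.17}$$

The event $\mathcal E'=\mathcal E\cap\{|p_0-p_\epsilon|\le1/\lambda\}$ has probability at least $c/\lambda$. Indeed, $p_0=p_\epsilon$ prescribes a value in $[\frac14,\frac12]$ for the average of the numbers $(2l_j-1)/(2m)$. Restrict the first $d-1$ of them to lie within $1/(8d)$ of that value. The last may then range over an interval of length $c/\lambda$, and $m/\lambda\to\infty$.

Fix $G$ in $\mathcal E'$, work under $P^0$, and put $t=\epsilon-\Delta$. Consider the values $\nu=n(p+u)$ with

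$$nt+C_1\le nu\le nt+C_1+1/\epsilon.$$

There are at least $1/(2\epsilon)$ of them, and each implies $D_n\ge\epsilon$ by (2.16). By Stirling's formula and (2.3), each has probability at least $cn^{-1/2}e^{-nk(p,t)}$. Moreover, (2.1), (2.3) and $w\ge4$ give

$$nk(p,t)=nk(p_0,\epsilon)-n\int_0^\Delta(\epsilon-r)w(p_0+r)\,dr\le nI(\epsilon)+C-2\lambda^2+2nt^2. \tag{2.18}$$

It remains to estimate the density (2.7) on these outcomes. The triples $(1\{i\in T\},\sigma_i,X'_i)$ are independent and identically distributed. Directly from their definition,

$$E^0\sigma_i=0,\qquad E^0[\sigma_i1\{X_i'\le x\}]=-\tfrac12.$$

Condition on all the indicators $1\{X'_i\le x\}$, with sum $n(p+u)$. The triples remain independent. The sum $\sum_i\sigma_i$ now has mean $-nu/(2p(1-p))$ and variance at most $4n$, and the mean of $|T|$ is at most $3\beta n$. On $\{|T|\le L\}$, the difference $S-\sum_i\sigma_i$ is a sum of at most $N$ unused fair signs.

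Since $|p-\frac12|\le\epsilon+1/\lambda$, we have $1/(4p(1-p))\le1+\eta^2$ for large $n$. By the inequalities of Markov and Chebyshev, with conditional probability at least $\frac12$,

$$|T|\le L\qquad\text{and}\qquad|S|\le2nt(1+\eta^2)+C\sqrt n.$$

Here $n/v=\kappa/(1-\kappa)\le\kappa/\eta$ and $\lambda\kappa\le\sqrt\Lambda$. So on this event

$$\frac{S^2}{2v}\le2nt^2\frac\kappa{1-\kappa}+3\eta\Lambda+C\sqrt\Lambda. \tag{2.19}$$

By (2.17) and $1-\kappa\ge\eta$,

$$\frac{2nt^2}{1-\kappa}\le2\lambda^2\frac{(1-\kappa+4\eta\kappa)^2}{1-\kappa}\le2\lambda^2-\Lambda+24\eta\Lambda.$$

Combining this with (2.7), (2.18) and (2.19), and using $\Lambda\le d\log n$, we obtain

$$P\{D_n\ge\epsilon\}\ge\frac c{\lambda^2}\exp\{-nI(\epsilon)+(1-27\eta)\Lambda-C\sqrt\Lambda\}\ge n^{-28d\eta}H_n(\epsilon). \tag{2.20}$$

Suppose next that $\kappa>1-\eta$. By continuity, for large $n$ there is $\epsilon'\in(\epsilon,\epsilon_0)$ at which $\kappa=1-\eta$. Then $n\epsilon'^2=O(\log n)$, and (1.4) gives $H_n(\epsilon')\ge n^{-2d\eta}$. Applying (2.20) at $\epsilon'$ yields $\Pi_n(\epsilon)\ge n^{-30d\eta}$.

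Choose $\eta$ with $30d\eta\le\delta$. The transform (2.4) makes the coordinates uniform. Q.E.D.

*Proof of (1.8).* For $n^{-1/2}\le\epsilon\le1/8$, (1.4) and (1.6) give

$$e^{2n\epsilon^2}\Pi_n(\epsilon)\le Cn^{d-1}\epsilon^{d-2}e^{-4n\epsilon^4/9}.$$

This is at most $Cn^{1/2}$ if $d=1$, and at most $Cn^{(3d-2)/4}$ if $d\ge2$. The cases $n\epsilon^2<2d$ and $\epsilon>1$ are trivial. In the remaining case, $1/8<\epsilon\le1$, the grid from the proof of (1.6), with (2.5) and (1.4), gives

$$\Pi_n(\epsilon)\le2(M+1)^de^{-nI(\epsilon-d/M)}\le Ce^{-2n\epsilon^2}.$$

For necessity, apply (1.7) and (1.4) with $\epsilon=n^{-1/2}\log n$ and with $\epsilon=n^{-1/4}$. These choices give $\gamma\ge d/2$ and $\gamma\ge(3d-2)/4$, respectively. Q.E.D.

*Proof of (1.9).* Fix $\alpha>\sqrt d/2$ and $\delta>0$, and let $n_i=\lceil(1+\delta)^i\rceil$. By (1.6),

$$P\{D_n\ge\alpha(\log n/n)^{1/2}\}\le n^{d/2-2\alpha^2+o(1)},$$

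which is summable along $(n_i)$. For $n_i<n\le n_{i+1}$, let $D'$ be the deviation (1.1) of the block $X_{n_i+1},\dots,X_n$. Its length $r$ is at most $2\delta n$ for large $i$. By (1.8),

$$P\{rD'\ge(d+2)\sqrt{r\log n}\}\le Cn^{-2}.$$

Since $nD_n\le n_iD_{n_i}+rD'$, the Borel–Cantelli lemma bounds the upper limit in (1.9) by $\alpha+(d+2)\sqrt{2\delta}$. Letting $\alpha\downarrow\sqrt d/2$ and $\delta\downarrow0$ proves the inequality.

For equality, take $v=\eta n$ in the example. By (2.16), Chebyshev's inequality under $P^0$, and the upper bound in (2.7), we have $D_n\ge\Delta-O_P(n^{-1/2})$. Thus, with probability tending to one,

$$D_n\ge\tfrac12(1-4\eta)(d\log n/n)^{1/2}. \tag{2.21}$$

Let $\eta_i\to0$. Choose sizes $r_i\ge(r_1+\dots+r_{i-1})^2$ so large that the example with parameters $\eta_i$ and $n=r_i$ is NA and violates (2.21) with probability at most $2^{-i}$. Apply (2.4) to each of these samples, take them independent, and place them one after another.

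The resulting sequence is NA, being a union of independent NA families. At the end of the $i$th block, the earlier blocks alter $nD_n$ by at most $\sqrt{r_i}$. By the Borel–Cantelli lemma, the upper limit in (1.9) is at least $\sqrt d/2$ almost surely. Q.E.D.

## References

[1] Alexander, K. S. (1984). Probability inequalities for empirical processes and a law of the iterated logarithm. *Ann. Probab.* **12** 1041–1067.

[2] Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32** 1650–1673.

[3] Bretagnolle, J. (1981). Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloq. Internat. C.N.R.S.* **307** 39–44.

[4] Devroye, L. P. (1977). A uniform bound for the deviation of empirical distribution functions. *J. Multivariate Anal.* **7** 594–597.

[5] Dvoretzky, A., Kiefer, J., and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

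[6] Gnewuch, M. and Hebbinghaus, N. (2021). Discrepancy bounds for a class of negatively dependent random points including Latin hypercube samples. *Ann. Appl. Probab.* **31** 1944–1965.

[7] Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** 713–721.

[8] Houdré, C., Pérez-Abreu, V., and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* **4** 651–668.

[9] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

[10] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[11] Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* **10** 496–499.

[12] Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13** 343–356.

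[13] Singh, R. S. (1976). On the rate for uniform strong consistency of empirical distributions of independent nonidentically distributed multivariate random variables. *J. Multivariate Anal.* **6** 338–342.

[14] Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

[15] Wnuk, M., Gnewuch, M., and Hebbinghaus, N. (2019). On negatively dependent sampling schemes, variance reduction, and probabilistic upper discrepancy bounds. arXiv:1904.10796.
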